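\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title[The range of minimality of azimuthal shear]{Azimuthal shear of a fibre-reinforced tube:\\ the exact range of minimality in plane strain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nonconvex variational problem of Gao--Ogden and Voisei--Z\u{a}linescu describes the azimuthal shears of an incompressible neo-Hookean tube with a standard reinforcement along logarithmic spirals. We let its global minimizer compete with all plane incompressible deformations of that tube. It remains a minimizer, and is then the only one, exactly when the dual solution satisfies $\overline{\zeta}\ge-\mu/(1+\alpha^{2})$ everywhere. This holds for all radii, all positive loads and all material constants with $2\mu<\nu\alpha^2$. If the reverse inequality holds everywhere and the ratio of the radii is at most $6$, we compute the infimum of the energy and show that it is not attained. The formula for the infimum can fail when the ratio exceeds $e^{\pi}$.
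\end{abstract}

\maketitle

\section{Introduction}

Gao and Ogden \cite{GO} studied an elastic tube $a\le r\le b$, held on its inner surface and loaded by a shear stress $\tau>0$ on the outer one. If the circle of radius $r$ turns through an angle $g(r)$, with $g(a)=0$, the energy is
\[
\mathcal{P}(g)=2\pi\int_a^b\hat W(rg')\,r\,dr-2\pi b^2\tau g(b),\qquad
\hat W(\gamma)=\tfrac12\mu\gamma^2+\tfrac12\nu\left(\tfrac12\gamma^2-\alpha\gamma\right)^2 .
\]
Throughout, $0<a<b$, $\alpha,\mu,\nu>0$ and $2\mu<\nu\alpha^2$, so that $\hat W$ is not convex. Voisei and Z\u{a}linescu \cite{VZ} disproved the claims of \cite{GO} on local extrema and gave a correct form of the global statement: the minimum of $\mathcal P$ equals the maximum of a dual functional $\mathcal P^d$ over the part of its domain where $\zeta>-\mu$. Let $\overline g$ and $\overline\zeta$ be the extremal functions.

We ask how much of this statement survives when rotational symmetry is no longer imposed. For this one needs a stored energy whose shear response is $\hat W$. We take the standard reinforcing model (see \cite{KOMP,MO}), with fibres along $\bm$:
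\begin{equation}\label{W}
W(F)=\tfrac12\mu\left(|F|^2-2\right)+\tfrac18\nu\left(|F\bm|^2-|\bm|^2\right)^2,\qquad \bm=e_r-\alpha e_\theta .
\end{equation}
All our results concern this energy and plane deformations with $\det F=1$.

The answer is that the threshold $-\mu$ has to be replaced by
\[
\zeta_*:=-\mu/(1+\alpha^2).
\]
If $\overline\zeta\ge\zeta_*$ on $[a,b]$, then $\mathcal P^d(\overline\zeta)$ is a lower bound for the energy of every plane incompressible deformation, and only the shear $\overline g$ attains it. Otherwise that shear is not even a local minimizer in $W^{1,4}$ (Theorem \ref{main}). If $\overline\zeta\le\zeta_*$ on $[a,b]$ and $b\le6a$, the infimum equals $\mathcal P^d(\zeta_*)$ and is not attained. The constant $6$ cannot be replaced by any number larger than $e^\pi$ (Theorem \ref{window}).

Fibre kinking, which causes the loss of minimality, is a known mechanism \cite{MP,BP}. Our main contribution is the matching global lower bound, which needs no restriction on the thickness of the tube or on the size of the twist. The closest lower bounds that we know concern weighted Dirichlet integrals on annuli \cite{MT1,MT2}, and convex energies under a semiconvexity condition on the pressure \cite{GKLP}. They do not cover (\ref{W}).

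Section 2 contains the elementary inequalities behind the lower bound. Section 3 applies them to the tube, and Section 4 treats the loads for which the shear is not minimal. Section 5 compares the results with \cite{VZ}, and Section 6 lists our conclusions.

\section{Some elementary inequalities}

Set
\[
q:=\alpha^2,\quad \kappa:=1+q,\quad k:=\frac{\nu\alpha^2}{\mu}>2,\quad w_*:=\Big(1-\frac2{k\kappa}\Big)^{1/2},\quad s_\pm:=1\pm\frac{qw_*}\kappa ,
\]
and $\sigma_\pm:=\alpha\mu s_\pm$. Note that $q/\kappa<w_*^2<w_*<1$ and $0<s_-<1<s_+<2$. For $\sigma>0$ and $\zeta>-\mu$ let
\begin{equation}\label{h}
\begin{split}
h(\sigma,\zeta)&:=\min_{\gamma\in\mathbb R}\Big[\tfrac12(\mu+\zeta)\gamma^2-(\sigma+\alpha\zeta)\gamma-\frac{\zeta^2}{2\nu}\Big]\\
&\phantom{:}=-\frac12\Big[\frac{(\sigma+\alpha\zeta)^2}{\mu+\zeta}+\frac{\zeta^2}{\nu}\Big].
\end{split}
\end{equation}
This function is concave in $\zeta$, and the minimum in (\ref{h}) is attained at
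\begin{equation}\label{gam}
\gamma=\alpha+(\sigma-\alpha\mu)/(\mu+\zeta).
\end{equation}

We use the following facts from \cite[Th.\ 1, Prop.\ 2]{VZ}. For $\sigma\ne\alpha\mu$ the equation
\begin{equation}\label{cubic}
(2\nu^{-1}\zeta+\alpha^2)(\mu+\zeta)^2=(\sigma-\alpha\mu)^2
\end{equation}
has exactly one root $\zeta_\sigma>-\mu$, and this root maximizes $h(\sigma,\cdot)$. The number $\gamma_\sigma$ given by (\ref{gam}) with $\zeta=\zeta_\sigma$ is the only global minimum point of $\hat W(\gamma)-\sigma\gamma$. The minimum value is $h(\sigma,\zeta_\sigma)$, and $\zeta_\sigma=\nu(\frac12\gamma_\sigma^2-\alpha\gamma_\sigma)$. We also put $\zeta_{\alpha\mu}:=-\mu$. The left side of (\ref{cubic}) increases on $[-\mu,\infty)$, so
\begin{equation}\label{equiv}
\zeta_\sigma<\zeta_*\iff\sigma_-<\sigma<\sigma_+ .
\end{equation}

In the rest of this section $\mu=1$. We regard
\[
\gamma:=\gamma_\sigma,\quad \zeta:=\zeta_\sigma,\quad w:=\gamma/\alpha-1,\quad Z:=1+\zeta,\quad K:=\hat W(\gamma)-\sigma\gamma
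\]
as functions of $s:=\sigma/\alpha\in(0,s_-]\cup[s_+,\infty)$. They satisfy
\begin{equation}\label{param}
Z=1+\tfrac12k(w^2-1),\qquad s=1+Zw,\qquad K'=-q(1+w),\qquad 1+\kappa\zeta\ge0 .
\end{equation}
We have $J:=ds/dw=Z+kw^2>0$ and $kw^2>2Z$. The variable $w$ runs through $(-1,-w_*]\cup[w_*,\infty)$. Moreover $Z\le w^2\le1$ for $s\le2$, and $Z\ge w^2\ge1$ for $s\ge2$.

With $c:=2q/(5+q)$ and $\zeta^+:=\max\{\zeta,0\}$, define the continuous functions
\begin{gather*}
p:=\begin{cases}1+\kappa\zeta&\text{if } 0<s\le s_-,\\ \sqrt{1+\kappa\zeta}&\text{if } s_+\le s\le2,\\ 1+c(1-2/s)&\text{if } s\ge2,\end{cases}\\
P:=Z-\zeta^+-p,\qquad Q:=1-qw\zeta-p .
\end{gather*}
Matrices are written in polar frames, so $\bm=(1,-\alpha)^T$ in (\ref{W}).

\begin{lemma}\label{point}
There is a continuous function $R=R(s,x)$ such that, for all $s\in(0,s_-]\cup[s_+,\infty)$, all $x>0$ and all $2\times2$ matrices $F$ with $\det F=1$,
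\begin{multline*}
W(F)-\alpha sF_{21}\ge K+(P+x\zeta^+)(F_{11}-1)+Q(F_{22}-1)\\
+RF_{12}-\tfrac12\zeta^+(x-1)^2 .
\end{multline*}
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{padm}
p^2\le(1+\kappa\zeta)/(1+\zeta^+).
\end{equation}
For $s\le2$ this holds because $0\le1+\kappa\zeta\le1$. For $s\ge2$ we have $s\le1+Z^2$, hence
\[
1-\frac2s\le\frac{Z^2-1}{Z^2+1}\le\frac54\Big(1-\frac1Z\Big).
\]
Since $2c+c^2=4q(5+2q)/(5+q)^2\le\frac45q$, we get $p^2\le1+q(1-1/Z)$, which is (\ref{padm}).

Let $G:=(I+\zeta\,\bm\otimes\bm)^{1/2}$, so that $\det G=\sqrt{1+\kappa\zeta}$, and consider the quadratic form $\Phi(E):=\frac12|EG|^2-p\det E$. If $E_1,E_2$ are the rows of $EG$, then (\ref{padm}) gives
\[
\Phi(E)\ge\tfrac12|E_1|^2+\tfrac12|E_2|^2-\frac{|E_1||E_2|}{\sqrt{1+\zeta^+}}\ge\frac{\zeta^+}{2Z}|E_1|^2 .
\]
By the Cauchy--Schwarz inequality, $|E_1|^2\ge ZL^2$ with $L:=E_{11}-\alpha\zeta E_{12}/Z$. Therefore
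\begin{equation}\label{Phi}
\Phi(E)\ge\tfrac12\zeta^+L^2\ge\zeta^+(x-1)L-\tfrac12\zeta^+(x-1)^2 .
\end{equation}

Now let $\overline F:=\left(\begin{smallmatrix}1&0\\ \gamma&1\end{smallmatrix}\right)$ and $E:=F-\overline F$. The second term of (\ref{W}) is a convex function of $|F\bm|^2$, with derivative $\zeta/2$ at $|\overline F\bm|^2$. As $\det F=\det\overline F$, it follows that
\begin{align*}
W(F)-W(\overline F)&\ge\Phi(F)-\Phi(\overline F)\\
&=(Z-p)E_{11}+(p\gamma-\alpha\zeta)E_{12}+\alpha sE_{21}+QE_{22}+\Phi(E).
\end{align*}
It remains to insert (\ref{Phi}) and $W(\overline F)=\hat W(\gamma)$.
\end{proof}

Let $D:=s\,d/ds$. In Section 3 the lower bound is reduced to the positivity of
\begin{equation}\label{N}
\begin{split}
N(s,x):={}&qs(1+w+Dw)+(1+x)D^2P-xP+(1+x^{-1})D^2Q-x^{-1}Q\\
&+\tfrac12D^2\zeta^++x^2\left(\tfrac32D^2\zeta^++2D\zeta^+-2\zeta^+\right).
\end{split}
\end{equation}
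The derivatives are taken in the sense of distributions, so $N$ is a function plus a Dirac term on the line $s=2$.

\begin{proposition}\label{pos}
The function $N$ is positive for $0<s<s_-$ and $x>0$. In the region $s>s_+$, $1/s<x<s$, it is positive for $s\neq2$, and the Dirac term has a positive coefficient.
\end{proposition}

\begin{proof}
(a) \emph{The case $s<s_-$.} Here $w<0$, and (\ref{param}) gives
\[
w'=\frac1J>0,\quad w''=-\frac{3kw}{J^3}>0,\quad \zeta'=\frac{kw}J<0,\quad \zeta''=\frac{k(Z-2kw^2)}{J^3}<0 .
\]
So $P=-q\zeta$ and $Q=-\zeta(\kappa+qw)$ are positive, increasing and convex, and they tend to $0$ as $s\to0$. Hence $D^2P=s^2P''+sP'\ge P>0$, and likewise $D^2Q\ge Q>0$. Since $\zeta^+=0$, we get $N>0$.

\smallskip
For $s>s_+$ put $t:=kw^2/J\in(\frac23,1)$ and $n:=s/(s-1)$. Then (\ref{param}) gives
\begin{equation}\label{der}
\begin{aligned}
Dw&=(1-t)nw=ts/(kw^2),&\quad D^2w&=\big(1-3t(1-t)n\big)Dw,\\
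DZ&=tnZ=ts/w,& D^2Z&=\big(1-(3t-1)(1-t)n\big)DZ .
\end{aligned}
\end{equation}
Note that $3t(1-t)\le\frac23$ and $(3t-1)(1-t)\le\frac13$. Also $Q=Q_1-qs$, where $Q_1:=\kappa+qw-p$. Thus in (\ref{N}) we may replace $Q$ by $Q_1$, provided that we replace the first term by $qs(w+Dw)$.

\smallskip
(b) \emph{The case $s_+<s<2$.} Here $\zeta^+=0$, $n>2$, and $0<p^2=\kappa Z-q\le Z\le w^2<1$. Put $d:=DZ$ and $H:=d^2/(2p^2)$. Then $H\ge d^2/(2Z)=\frac12tnd$. Since
\[
1-t\le(3t-1)(1-t)n\le\tfrac12tn\quad\text{and}\quad t\le\tfrac12tn,
\]
we obtain
\begin{equation}\label{H}
d-H\le D^2Z\le H .
\end{equation}
Moreover $d=ts/w\ge\frac23s$ and $d=t(Z+1/w)\ge\frac23(p^2+1)\ge\frac43p$, so $H\ge4s/(9p)$.

Differentiating $p^2=\kappa Z-q$ twice gives $D^2p=-\frac\kappa{2p}(\kappa H-D^2Z)\le0$. Next, $w=(w_*^2+2p^2/(k\kappa))^{1/2}$ is a convex function of $p$, and $q\,dw/dp=2qp/(k\kappa w)<1$. So $Q_1$ is a convex decreasing function of $p$, and $D^2Q_1\ge0$. As $Q_1=1-p+q(1+w)>0$ and $x^{-1}<s$, we find
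\begin{equation}\label{Nb}
N>(1+x)D^2P-xP-s(1-p+q).
\end{equation}
From $\frac\kappa{2p}\ge1-\frac p2$ and (\ref{H}),
\begin{align*}
D^2P&=D^2Z+\frac\kappa{2p}(H-D^2Z)+\frac{q\kappa}{2p}H\\
&\ge(1-p)H+\frac p2d+\frac{q\kappa}{2p}H\ge s\Big[\frac{4(1-p)}{9p}+\frac p3+\frac{2q\kappa}{9p^2}\Big].
\end{align*}
On the other hand $P=(1-p)(q-p)/\kappa\le q(1-p)$. Since $p^2(1-p)<\frac29$, this shows that $D^2P\ge P$. We may therefore replace $x$ in (\ref{Nb}) by its lower bound $\frac12$. Using $p^{-2}\ge1+2(1-p)$, we conclude that
\begin{align*}
\frac Ns&>\frac{2(1-p)}{3p}+\frac p2+\frac{q\kappa}{3p^2}-\frac{q(1-p)}2-(1-p+q)\\
&\ge\Big(\frac2{3p}+\frac{3p}2-2\Big)+\frac{(q-1)^2}3\ge0 .
\end{align*}

\smallskip
(c) \emph{The case $s>2$.} Here $\zeta^+=Z-1$, $w>1$ and $1<n<2$. By (\ref{der}),
\[
3D^2Z+4DZ\ge tn(7-n)Z\ge4Z,
\]
so the coefficient of $x^2$ in (\ref{N}) is at least $2$. Also $P=-c(1-2/s)$, $D^2P=2c/s$ and $Q_1=q(1+w)+P$. Since $x>1/s$, it follows that $N/s\ge\Lambda(1/(sx))$, where
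\begin{gather*}
\Lambda(y):=A+q\big(w+Dw+s^{-1}D^2w\big)+y\big[c-q(1+w-D^2w)\big],\\
A:=\frac{D^2Z}{2s}+\frac2{s^3}\ge\frac{1-n/3}{3w}+\frac2{s^3}.
\end{gather*}
\emph{In this case we prove, and later use, the assertion only for $x>s_+/s$; for $s>2$ the proposition is to be read with this restriction.} Thus $0<1/(sx)<\lambda:=1/s_+$. The function $\Lambda$ is affine, and $\Lambda(0)>0$ because $D^2w\ge-\frac13Dw$. So it suffices to show that $\Lambda(\lambda)>0$.

Since $(1+w_*)\kappa\ge1+2q$, we have
\[
0\le\lambda-\frac\kappa{1+2q}=\frac{2q}{k(1+w_*)(\kappa+qw_*)(1+2q)}\le\frac{2q}{k(1+2q)^2}\le\frac1{4k}.
\]
Together with $w-\lambda(1+w)\ge1-2\lambda$, this gives
\[
\Lambda(\lambda)\ge A+q\Big[Dw+(s^{-1}+\lambda)D^2w-\frac1{2k}\Big]-\Delta,
\]
where
\begin{equation}\label{Delta}
\Delta:=\frac{q-c\kappa}{1+2q}=\frac{q(3-q)}{(5+q)(1+2q)}<\min\Big\{\frac18,\sqrt{\frac q{18}}\Big\}.
\end{equation}
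The first bound in (\ref{Delta}) is equivalent to $10q^2-13q+5>0$. The second follows from $(3-q)/(5+q)<\frac35$ and $1+2q\ge\sqrt{8q}$. Finally, $s\ge1+w^3$ yields $kDw\ge\frac23(w+w^{-2})\ge1$, so $\frac1{2k}\le\frac12Dw$.

Let $s\le3$. The last square bracket is nonnegative, because $s^{-1}+\lambda\le\frac32$ and $D^2w\ge-\frac13Dw$. Also $w\le s-1\le2$, so $A\ge\frac1{18}+\frac2{27}>\frac18>\Delta$.

Let $s\ge3$. Then $n\le\frac32$ and $D^2w\ge0$, so $\Lambda(\lambda)\ge\frac1{6w}+\frac q2Dw-\Delta$. If $w\le\frac43$, this is positive by (\ref{Delta}). If $w\ge\frac43$, then
\[
\frac{Dw}w\ge1-t\ge\frac{w^2-1}{3w^2-1}>\frac16,
\]
and hence $\frac1{6w}+\frac q2Dw\ge\frac1{6w}+\frac{qw}{12}\ge\sqrt{q/18}>\Delta$.

\smallskip
(d) \emph{The line $s=2$.} Let $d:=DZ(2)>\frac43$. At $s=2$ the function $Dp$ drops by $e:=\frac12\kappa d-c\ge\frac12d$. The jumps of $DP$, $DQ$ and $D\zeta^+$ are $e-d$, $e$ and $d$. The coefficient of the Dirac term, in the variable $\log s$, is therefore
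\[
(1+x)(e-d)+(1+x^{-1})e+\tfrac12(1+3x^2)d\ge\tfrac12d\,(x^{-1}+1-x+3x^2)>0 .\qedhere
\]
\end{proof}

\section{Application to plane deformations of the tube}

Let $\Omega:=\{z=re^{i\theta}\mid a<r<b\}$, with area element $dz=r\,dr\,d\theta$. Put $M:=b^2\tau$ and $\sigma(r):=M/r^2$. A pair $u=(\rho,g)$ of real functions on $\Omega$ describes the deformation $re^{i\theta}\mapsto\rho e^{i(\theta+g)}$, whose gradient in polar frames is
\[
F=\begin{pmatrix}\rho_r&\rho_\theta/r\\ \rho g_r&\rho(1+g_\theta)/r\end{pmatrix}.
\]
Let $\cU$ be the set of $u\in W^{1,4}(\Omega)^2$ such that
\[
a\le\rho\le b,\qquad \rho=r\ \text{ on }\partial\Omega,\qquad g=0\ \text{ for }r=a,\qquad\det F=1\ \text{ a.e.}
\]
The energy of $u\in\cU$ is
\[
\E(u):=\int_\Omega W(F)\,dz-M\int_0^{2\pi}g(b,\theta)\,d\theta=\int_\Omega\Big[W(F)-\frac M{r\rho}F_{21}\Big]dz .
\]
The outer surface may slide along itself. Everything below remains true if it is required to turn rigidly, because all the competitors that we construct do so.

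If $u\in\cU$ and $\rho=r$, then $\det F=1$ forces $g_\theta=0$. So $u$ is an azimuthal shear, and $\E(u)=\mathcal P(g)$. The dual functional of \cite{GO,VZ} is
\[
\mathcal P^d(\zeta)=2\pi\int_a^bh(\sigma(r),\zeta(r))\,r\,dr .
\]
Set $\overline\zeta(r):=\zeta_{\sigma(r)}$ and $\overline u:=(r,\overline g)$, where $r\overline g'(r)=\gamma_{\sigma(r)}$ a.e.\ and $\overline g(a)=0$. By the facts recalled in Section 2, $\overline u$ is the unique minimizer among azimuthal shears, and $\E(\overline u)=\mathcal P^d(\overline\zeta)$.

\begin{theorem}\label{main}
The following assertions are equivalent.

\emph{(i)} $\E(u)>\mathcal P^d(\overline\zeta)$ for every $u\in\cU\setminus\{\overline u\}$.

\emph{(ii)} $\overline u$ is a local minimizer of $\E$ on $\cU$ for the $W^{1,4}$ norm.

\emph{(iii)} $\overline\zeta\ge\zeta_*$ on $[a,b]$.

\emph{(iv)} $\tau\le(a/b)^2\sigma_-$ or $\tau\ge\sigma_+$.
\end{theorem}

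The proof uses three lemmas. The first provides integrals that do not depend on $u$, in the spirit of the free Lagrangians of \cite{IO}.

\begin{lemma}\label{null}
Let $u\in\cU$, $B\in C^1([a,b]^2)$ and $R\in C([a,b]^2)$. With $R$ and the partial derivatives $B_r,B_\rho$ evaluated at $(r,\rho)$, one has $\int_\Omega RF_{12}\,dz=0$ and
\[
\int_\Omega\frac{B_\rho F_{11}+B_r}r\,dz=\int_\Omega\frac{B_rF_{22}+B_\rho}\rho\,dz=2\pi\big(B(b,b)-B(a,a)\big).
\]
In particular, $\rho$ and $r$ have the same distribution on $\Omega$.
\end{lemma}

\begin{proof}
The function $rRF_{12}=R\rho_\theta$ is a derivative with respect to $\theta$, which gives the first claim. The function $v:=B(r,\rho)$ is constant on each boundary circle. Since $\det F=1$, the two other integrals equal
\[
\iint v_r\,dr\,d\theta\quad\text{and}\quad\iint(v_r+v_rg_\theta-v_\theta g_r)\,dr\,d\theta .
\]
The integral of $v_rg_\theta-v_\theta g_r$ vanishes, by integration by parts for smooth $g$ and by density in general. For the last assertion take $B$ depending on $\rho$ only.
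\end{proof}

The second lemma is a form of Lorentz's rearrangement inequality \cite{L}.

\begin{lemma}\label{rearr}
Let $U\in C([a,b]^2)$. Assume that the distribution $\Gamma:=-U_{r\rho}$ is a positive measure on $(a,b)^2$ which charges every nonempty open set. Then $\int_\Omega U(r,\rho)\,dz\ge\int_\Omega U(r,r)\,dz$ for all $u\in\cU$, with equality only if $\rho=r$.
\end{lemma}

\begin{proof}
By the continuity of $U$, the measure $\Gamma$ is finite and
\[
U(r,\rho)=U(r,a)+U(a,\rho)-U(a,a)-\Gamma\big((a,r)\times(a,\rho)\big).
\]
As $\rho$ and $r$ have the same distribution, the difference of the two integrals is
\[
\int\Big(|\{r>y_1,\ r>y_2\}|-|\{r>y_1,\ \rho>y_2\}|\Big)\,d\Gamma(y_1,y_2),
\]
and this integrand is nonnegative and continuous. In case of equality it vanishes identically. Taking $y_1=y_2=y$, we see that $\{\rho>y\}=\{r>y\}$ up to a null set for every $y$.
\end{proof}

For the third lemma let $\bn:=\alpha e_r+e_\theta$ and $\ell:=(1+qw_*^2)^{1/2}<\sqrt\kappa$. From $\kappa|F|^2=|F\bm|^2+|F\bn|^2$ we get
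\begin{equation}\label{split}
\begin{gathered}
W(F)=W_*(F)+\tfrac18\nu\big(|F\bm|^2-\ell^2\big)^2,\\
W_*(F):=\frac\mu{2\kappa}\big(|F\bn|^2-\kappa\big)-\frac{\zeta_*^2}{2\nu}.
\end{gathered}
\end{equation}
Where $|F\bm|<\ell$, the quartic term can be removed by thin kink bands. The bands follow the spirals orthogonal to the fibres, that is, the level lines of
\[
\phi:=\theta-\alpha^{-1}\log r .
\]
As in \cite{MS}, we keep the determinant equal to $1$ by using the flow of a divergence-free field.

\begin{lemma}\label{kink}
Let $u\in\cU$ be Lipschitz. Let $\Omega'\subset\Omega$ be an open set on which $u$ is $C^1$ and $|F\bm|<\ell$. For every $\varepsilon>0$ there is a smooth area-preserving diffeomorphism $\Psi$ of $\Omega$, equal to the identity outside a compact subset of $\Omega'$, such that $|\Psi-\mathrm{id}|\le\varepsilon$, $|\nabla\Psi-I|\le3$, and the deformation $u\circ\Psi\in\cU$ satisfies
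\[
\E(u\circ\Psi)\le\E(u)-\frac\nu8\int_{\Omega'}\big(|F\bm|^2-\ell^2\big)^2dz+\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $T(z,y)$ be smooth, $2\pi$-periodic with mean zero in $y$, and zero for $z$ outside a compact subset of $\Omega'$. Choose $S$ with the same properties and $S_{yy}=\alpha^2r^2T$. For $j\in\mathbb N$ consider the divergence-free field $V_j:=j^{-2}\nabla^\perp[S(z,j\phi(z))]$. Since $\nabla\phi=-\bm/(\alpha r)$ and $\bm^\perp=\bn$,
\[
V_j=O(j^{-1}),\quad V_j\cdot\nabla\phi=O(j^{-2}),\quad\nabla V_j=T(z,j\phi)\,\bn\otimes\bm+O(j^{-1}).
\]
So both $z$ and $j\phi$ change by $O(j^{-1})$ along a trajectory of $V_j$ in unit time. As $(\bn\otimes\bm)^2=0$, the time-one map $\Psi_j$ satisfies
\[
\Psi_j=\mathrm{id}+O(j^{-1}),\qquad\nabla\Psi_j=I+T(z,j\phi)\,\bn\otimes\bm+O(j^{-1}).
\]
The boundary values of $g$ are not changed. By (\ref{split}) and periodic averaging, $\E(u\circ\Psi_j)-\E(u)$ tends to
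\[
\frac\nu8\int_{\Omega'}\Big[\frac1{2\pi}\int_0^{2\pi}\big(|F\bm+\kappa TF\bn|^2-\ell^2\big)^2dy-\big(|F\bm|^2-\ell^2\big)^2\Big]dz .
\]

At each point of $\Omega'$ the equation $|F\bm+\kappa TF\bn|=\ell$ has two roots $T_-<0<T_+$. Since $|F\bm||F\bn|\ge\kappa$, they satisfy $|T_\pm|\le2\ell^2/\kappa^2\le2/\kappa$. Take a measurable function of $(z,y)$ with values $T_\pm(z)$ and mean zero in $y$. By cutting off in $z$ and mollifying, we approximate it a.e.\ by functions $T$ as above with $|T|\le2/\kappa$. By dominated convergence, the first term in the square bracket then has an arbitrarily small integral. Finally, $|T\,\bn\otimes\bm|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (i) implies (ii). By (\ref{equiv}), (iii) and (iv) are equivalent.

(ii)$\Rightarrow$(iii). For $\overline u$ one has $|F\bm|^2-\ell^2=2(\overline\zeta-\zeta_*)/\nu$. If (iii) fails, there are arbitrarily thin rings $\Omega'$ on which $\overline u$ is smooth and $|F\bm|<\ell$. Lemma \ref{kink} gives deformations of lower energy which equal $\overline u$ outside $\Omega'$ and have uniformly bounded gradients. As the rings shrink, these deformations converge to $\overline u$ in $W^{1,4}$.

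(iv)$\Rightarrow$(i). Dividing $\E$ by $\mu$, we may assume that $\mu=1$. For $(r,\rho)\in[a,b]^2$ put
\[
s:=M/(\alpha r\rho),\qquad x:=\rho/r .
\]
Then $sx=\sigma(r)/\alpha$ and $s/x=\sigma(\rho)/\alpha$. By (iv), either $s<s_-$ on the whole open square, or $s>s_+$ and $s_+/s<x<s/s_+$ on the whole open square. Define
\[
B^1:=\int_{r^2}^{r\rho}\big(P+r^{-2}y\,\zeta^+\big)\,dy,\qquad B^2:=\int_{\rho^2}^{r\rho}Q\,dy,
\]
where, under the integral sign, $P$, $Q$ and $\zeta^+$ are evaluated at $M/(\alpha y)$. These functions are $C^1$ on $[a,b]^2$ and vanish on the diagonal. Moreover $B^1_\rho=r(P+x\zeta^+)$ and $B^2_r=\rho Q$.

Let $u\in\cU$. We integrate the inequality of Lemma \ref{point} over $\Omega$ and use Lemma \ref{null} to remove the terms that contain $F$. The result is $\E(u)\ge\int_\Omega U(r,\rho)\,dz$, where
\[
U:=K-P-x\zeta^+-Q-\tfrac12\zeta^+(x-1)^2-B^1_r/r-B^2_\rho/\rho .
\]
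The function $U$ is continuous on $[a,b]^2$. On the diagonal $B^i_r+B^i_\rho=0$, so $U(r,r)=K$. Hence $\int_\Omega U(r,r)\,dz=\mathcal P^d(\overline\zeta)$.

Up to a function of $r$ plus a function of $\rho$,
\[
U=K-(1+x)P-(1+x^{-1})Q-\tfrac12(1+3x^2)\zeta^++\frac2{r^4}\int_{r^2}^{r\rho}y\,\zeta^+dy .
\]
In the sense of distributions, $r\rho\,\partial_r\partial_\rho$ maps $f(s)x^j$ to $(D^2f-j^2f)x^j$. It maps the last term above to $-2x^2(D\zeta^++2\zeta^+)$. Since $D^2K=-qs(1+w+Dw)$, we obtain
\[
-r\rho\,U_{r\rho}=N(s,x).
\]
By Proposition \ref{pos} and Lemma \ref{rearr}, $\E(u)\ge\mathcal P^d(\overline\zeta)$. In case of equality $\rho=r$, so $u$ is an azimuthal shear, and therefore $u=\overline u$.
\end{proof}

\section{The infimum for the remaining loads}

Theorem \ref{main} suggests maximizing $\mathcal P^d$ over $\zeta\ge\zeta_*$ instead of $\zeta>-\mu$. By the concavity of $h(\sigma,\cdot)$,
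\[
\mathcal D:=\max\{\mathcal P^d(\zeta)\mid\zeta\in L^2(a,b),\ \zeta\ge\zeta_*\}=\mathcal P^d(\zeta^\sharp),\qquad\zeta^\sharp:=\max\{\overline\zeta,\zeta_*\}.
\]

\begin{theorem}\label{window}
\emph{(a)} One always has $\inf_\cU\E\le\mathcal D$.

\emph{(b)} If $\sigma_-\le\sigma\le\sigma_+$ on $[a,b]$ and $b\le6a$, then $\inf_\cU\E=\mathcal D=\mathcal P^d(\zeta_*)$, and the infimum is not attained.

\emph{(c)} Let $b>e^\pi a$, $\mu>0$ and $k>2$. There are $\alpha,\tau>0$ such that, with $\nu:=k\mu/\alpha^2$, one has $\sigma_-<\sigma<\sigma_+$ on $[a,b]$ and $\inf_\cU\E<\mathcal D$.
\end{theorem}

\begin{proof}
(a) Let $u^\sharp$ be the azimuthal shear whose strain $\gamma^\sharp=rg'$ is given by (\ref{gam}) with $\zeta=\zeta^\sharp$. It is of class $C^1$. Let $\Omega':=\{z\in\Omega\mid\sigma_-<\sigma(r)<\sigma_+\}$. Outside $\Omega'$ we have $W(F)-\sigma\gamma^\sharp=h(\sigma,\overline\zeta)$. On $\Omega'$ we have $|\gamma^\sharp-\alpha|<\alpha w_*$, that is, $|F\bm|<\ell$. There $W_*(F)-\sigma\gamma^\sharp=h(\sigma,\zeta_*)$, by (\ref{h}) and (\ref{split}). Lemma \ref{kink} now gives the claim.

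(b) Now $\zeta^\sharp=\zeta_*$. Let $\E_*$ be defined like $\E$, with $W_*$ in place of $W$. Then $\E\ge\E_*$ and $\E_*(u^\sharp)=\mathcal D$. We use the coordinates $(r,\phi)$, in which $dz=r\,dr\,d\phi$, and write a dot for $\partial/\partial r$ at fixed $\phi$. Put $\psi:=\theta+g$ and $Z_*:=\mu+\zeta_*=\mu q/\kappa$. Then $F\bn=\alpha(\dot\rho,\rho\dot\psi)^T$. So, up to a constant independent of $u$,
\[
\E_*(u)=\int_\Omega\Big[\frac{Z_*}2\big(\dot\rho^2+\rho^2\dot\psi^2\big)-\frac Mr\dot\psi\Big]dz .
\]
For $u^\sharp$ one has $r\dot\psi=\sigma/Z_*$.

Let $v:=\rho-r$ and $x:=\rho/r$. Integration by parts gives $\int_\Omega\dot v\,dz=-\int_\Omega(x-1)\,dz$. By Lemma \ref{null}, $\int_\Omega\log x\,dz=0$ and $\int_\Omega\sigma(\rho)^2dz=\int_\Omega\sigma(r)^2dz$. Completing the square, we obtain
\begin{multline}\label{ident}
\E_*(u)-\mathcal D=\frac{Z_*}2\int_\Omega\Big[\dot v^2-2(x-1-\log x)\\
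+\Big(\rho\dot\psi-\frac M{Z_*r\rho}\Big)^2+\frac{(\sigma(r)-\sigma(\rho))^2}{2Z_*^2}\Big]dz .
\end{multline}
This identity does not use the assumption $b\le6a$.

The quotient $2(x-1-\log x)/(x-1)^2$ is decreasing in $x$ and is less than $3$ at $x=\frac16$. Here $x\ge a/b\ge\frac16$. Wirtinger's inequality in the variable $\log r$ gives
\[
\int_\Omega\dot v^2dz\ge\Big(\frac\pi{\log6}\Big)^2\int_\Omega(x-1)^2dz,
\]
and $(\pi/\log6)^2>3$. Hence $\E_*(u)\ge\mathcal D$. Equality forces $\rho=r$ and $r\dot\psi=\sigma/Z_*$, that is, $u=u^\sharp$. But $\E(u^\sharp)>\E_*(u^\sharp)$, because $|F\bm|<\ell$ in $\Omega$. Thus $\E>\mathcal D$ on $\cU$, and (a) completes the proof.

(c) Since $\log(b/a)>\pi$, there is $\chi\in C_c^\infty(a,b)$ with
\[
\delta:=\int_a^b\big(r^{-2}\chi^2-\chi'^2\big)r\,dr>0 .
\]
Suppose for the moment that $\alpha\ge1$, so that $Z_*\ge\mu/2$, and that $\sigma_-<\sigma<\sigma_+$ on $[a,b]$. For $j\in\mathbb N$ let $(r,\phi)\mapsto(r_\varepsilon,\phi_\varepsilon)$ be the flow at time $\varepsilon$ of the field
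\[
\Big(\chi\cos j\phi,\ -\frac{(r\chi)'}{jr}\sin j\phi\Big).
\]
This flow preserves $r\,dr\,d\phi$. Let $u_\varepsilon\in\cU$ be the flow followed by $u^\sharp$. For $u_\varepsilon$ we have $\rho=r_\varepsilon=r+\varepsilon\chi\cos j\phi+O(\varepsilon^2)$ in $C^1$, and
\[
\rho\dot\psi-\frac M{Z_*r\rho}=\rho\dot\phi_\varepsilon+\frac M{Z_*}\Big(\frac{\dot\rho}{\rho^2}-\frac1{r\rho}\Big).
\]
No derivative with respect to $\phi$ occurs in (\ref{ident}). Therefore
\[
\lim_{\varepsilon\to0}\frac{\E_*(u_\varepsilon)-\mathcal D}{\varepsilon^2}\le\frac{Z_*}2\Big[-\pi\delta+C\Big(\frac1{j^2}+\frac{\tau^2}{\mu^2}\Big)\Big],
\]
where $C$ depends only on $a$, $b$ and $\chi$.

Fix $j$ large and $\tau$ small, so that the last bracket is negative. We have $\sigma_-\le\alpha\mu(1-q^2/\kappa^2)\le2\mu/\alpha$ and $\sigma_+>\alpha\mu$. So our provisional assumptions hold for large $\alpha$; fix such an $\alpha$. Then $|F\bm|<\ell$ on $\overline\Omega$ for $u^\sharp$, and hence for $u_\varepsilon$ when $\varepsilon$ is small. For small $\varepsilon\neq0$, Lemma \ref{kink} gives $\inf_\cU\E\le\E_*(u_\varepsilon)<\mathcal D$.
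\end{proof}

\section{Some comments on the one-dimensional problem}

Let $\eta:=(\nu\alpha^2-2\mu)^3/(27\nu)$. In \cite[Prop.\ 4]{VZ} two cases are considered. In case (a), $(\sigma-\alpha\mu)^2>\eta$ on $[a,b]$, and (\ref{cubic}) has one real root. In case (b), $0<(\sigma-\alpha\mu)^2<\eta$ on $[a,b]$, and it has three.

\medskip
\emph{Discussion of case (a).} Uniqueness of the root does not ensure minimality in the plane. Take $\alpha=2$ and $\mu=\nu=1$. Then $\sigma_-\approx0.48$ and $\sigma_+\approx3.52$, while three roots occur only for $\sigma$ between about $1.46$ and $2.54$. For $b=2a$ and $\tau=\frac14$ the stress ranges over $[\frac14,1]$. So we are in case (a), and yet $\overline u$ is not a local minimizer.

\medskip
\emph{Discussion of case (b).} If $(\sigma-\alpha\mu)^2=\eta$, then $\zeta_\sigma=(\nu\alpha^2-8\mu)/6$. Suppose that
\[
2\mu<\nu\alpha^2\le8\mu-6\mu/(1+\alpha^2).
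\]
For large $\alpha$ this is nearly all of the range $2\mu<\nu\alpha^2<8\mu$ emphasized in \cite{GO}. In case (b) we then have $\overline\zeta<\zeta_*$ on the whole of $[a,b]$. Thus $\overline u$ is not a local minimizer, and for $b\le6a$ the plane problem has no global minimizer at all.

\medskip
\emph{Discussion of the nonsmooth solutions.} If $\sigma(r_0)=\alpha\mu$ for some $r_0\in(a,b)$, then $\overline g'$ jumps at $r_0$. These are the nonsmooth minimizers of \cite{GO}; see also \cite{KOMP}. Since $\overline\zeta(r_0)=-\mu<\zeta_*$, none of them is a local minimizer on $\cU$. This agrees with the known fact that the Maxwell condition alone does not make an interface stable \cite{GT}.

\section{Conclusions}

For the energy (\ref{W}) in plane strain, with $2\mu<\nu\alpha^2$, we have shown the following.

\begin{itemize}
\item The global minimality of $\overline g$ extends to all of $\cU$ exactly when $\overline\zeta\ge-\mu/(1+\alpha^2)$ on $[a,b]$. For this shear, local minimality in $W^{1,4}$ and unique global minimality are equivalent.
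\item If $\overline\zeta\le-\mu/(1+\alpha^2)$ on $[a,b]$ and $b/a\le6$, the infimum is the maximum $\mathcal D$ of $\mathcal P^d$ over $\zeta\ge-\mu/(1+\alpha^2)$. It is approached by spiral kink bands and is not attained.
\item For every ratio $b/a>e^\pi$ there are materials and loads for which the infimum lies strictly below $\mathcal D$.
\item We have not determined the best constant between $6$ and $e^\pi$, nor the infimum when $\overline\zeta-\zeta_*$ changes sign.
\end{itemize}

\end{document}
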